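# Monotone learning with fast rates for general losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is monotone if, under every distribution, its expected risk never increases with the sample size. We give a black-box transformation that makes any learner monotone for any bounded loss whose action set has finite covering numbers $N(\cdot)$. This answers the question of Bousquet et al. (2022) on whether their transformation for the 0–1 loss has a counterpart for other losses. The risk of the transformed learner is even a supermartingale. Under a Bernstein condition with unknown exponent $q$, the transformation preserves every excess risk rate down to $(L/n)^{1/(2-q)}$, where $L=\log n+\log N(1/n)$. We show that neither term of $L$ can be dropped from this guarantee. For squared loss and unbounded log loss, a second transformation achieves monotonicity at an additive cost of $O(1/n)$. For bounded exp-concave losses in $d$ dimensions, we also give a proper monotone learner with the optimal excess risk $O(d/n)$.

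## 1 Introduction

A learner receives $n$ independent observations from an unknown distribution $P$ and returns a predictor. Its *learning curve* is the expected risk of that predictor as a function of $n$. One might expect this curve never to rise, but it can rise even for empirical risk minimization (ERM) in one-dimensional least squares (Loog et al., 2019). Viering et al. (2019) posed the problem of understanding when monotone learning is possible.

For the 0–1 loss, Bousquet et al. (2022) showed that any learner can be made monotone. The cost is a constant factor in sample size and an additive $O(\sqrt{\log(n)/n})$ in risk. They asked how far this extends to other losses, and whether monotone learners can attain optimal rates.

The difficulty is that monotonicity is an exact inequality which must hold for every $P$. The natural strategy is to replace the current predictor when a new candidate wins on held-out data. A slightly worse candidate sometimes wins, however, and this alone can raise the curve. A stricter test makes such errors rarer without eliminating them, and it also slows learning.

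We show that monotone learning is possible for general losses and is compatible with fast rates. Our main result (Theorem 2) covers every cost-sensitive classification loss, every bounded loss on a finite label set, and every bounded Lipschitz loss of a bounded finite-dimensional prediction. It places no restriction on the instance space or the base learner. The construction has two parts.

1. Weight moves between predictors by an update that is *linear* in the observed loss. Such an update cannot increase the expected risk.
2. A new candidate obtains its initial weight when we *split* a small reserve of uniformly random predictions. This leaves the loss unchanged at every outcome.

Monotonicity then holds however the step size is tuned from past data, so the step size can be chosen for speed alone.

Section 2 reviews earlier work, and Section 3 gives the setting and the linear update. In Section 4 we show that this update is already a rate-optimal monotone learner for exp-concave losses. Section 5 presents the black-box transformation. Section 6 removes the logarithmic factor for squared loss and log loss, and Section 7 gives lower bounds.

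## 2 A history of monotone learning

Devroye et al. (1996) called a classification rule *smart* if its expected error is non-increasing under every distribution. They conjectured that no universally consistent rule is smart. Pestov (2022) refuted this with a partitioning rule for binary classification. The transformation of Bousquet et al. (2022) applies to arbitrary multiclass learners, but its analysis relies on the symmetry of the 0–1 loss under relabeling.

Less is known for other losses. Loog et al. (2019) exhibited non-monotone behavior of ERM under the squared, absolute, hinge and log losses. Exact monotonicity has been proved in particular well-specified models, including optimally tuned ridge regression with isotropic Gaussian design (Nakkiran et al., 2021) and Gaussian maximum likelihood (Sellke and Yin, 2025).

Another line of work relaxes the requirement. The holdout procedures of Viering et al. (2020) are monotone with high probability. Mhammedi (2021) obtained high-probability monotonicity for general bounded losses, together with fast rates under a Bernstein condition. Guarantees of this kind still allow the expected risk to increase.

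To our knowledge, no exactly monotone black-box transformation was known for general losses, and none was known to adapt to a Bernstein condition, even in binary classification. Table 1 compares the results.

| Result | Loss | Monotonicity | Guarantee |
|---|---|---|---|
| Mhammedi (2021) | bounded | high probability | Bernstein rates for a fixed class |
| Pestov (2022) | binary 0–1 | expectation | universal consistency |
| Bousquet et al. (2022) | 0–1 | expectation | any learner, overhead $\sqrt{\log(n)/n}$ |
| **Theorem 1** | bounded exp-concave | conditional | proper, excess risk $d/n$ |
| **Theorem 2** | bounded, finite covers | conditional | any learner, rates down to $(L/n)^{1/(2-q)}$ |
| **Theorem 3** | squared, log | expectation | any learner, overhead $1/n$ |

*Table 1: New results are in bold, and constants are omitted. Conditional monotonicity implies monotonicity in expectation.*

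## 3 Monotonicity and linear updates

Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be the spaces of instances, labels and actions. Except in Section 6, the loss is a map $\ell:\mathcal A\times\mathcal Y\to[0,1]$. All maps are assumed measurable. For a predictor $f:\mathcal X\to\mathcal A$ and an outcome $z=(x,y)$, write $\ell_f(z)=\ell(f(x),y)$ and $R(f)=\mathsf E_{Z\sim P}\,\ell_f(Z)$.

A *randomized predictor* is a distribution $g$ over predictors, with $\ell_g=\mathsf E_{f\sim g}\ell_f$ and $R(g)=\mathsf E_{f\sim g}R(f)$. Convex combinations of predictors denote mixtures in this sense. A learner $\mathsf M$ maps each finite sample to a randomized predictor, from which a single predictor can be drawn. We write $\mathsf M_n=\mathsf M(Z_1,\dots,Z_n)$, where the $Z_i$ are i.i.d. from $P$.

**Definition 1 (Monotonicity).** A learner is *monotone* if $\mathsf E R(\mathsf M_{n+1})\le\mathsf E R(\mathsf M_n)$ for all $P$ and all $n\ge0$. It is *conditionally monotone* if, for all $P$ and all $n\ge0$,
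$$\mathsf E\,[R(\mathsf M_{n+1})\mid Z_1,\dots,Z_n]\le R(\mathsf M_n)\quad\text{almost surely.}$$

The second property implies the first. It says that one more observation does no harm on average, whatever data have been seen so far.

**Definition 2 (Bernstein condition).** Fix a baseline $\ell^*:\mathcal X\times\mathcal Y\to[0,1]$ and put $\mathcal E(f)=\mathsf E[\ell_f-\ell^*]$. For $B>0$ and $q\in[0,1]$, the *$(B,q)$-Bernstein condition* holds if every predictor $f$ satisfies
$$\mathcal E(f)\ge0\qquad\text{and}\qquad \mathsf E(\ell_f-\ell^*)^2\le B\,\mathcal E(f)^q ,$$
with the convention $0^0=1$.

By Jensen's inequality, the condition extends to randomized predictors. The usual baseline is the loss of a risk minimizer, in which case $\mathcal E$ is the excess risk. We have three examples in mind.

- In binary classification, the condition is the margin assumption of Tsybakov (2004).
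- Suppose that $\mathcal A$ is convex, a risk minimizer exists, and the loss is $\eta$-exp-concave, meaning that $a\mapsto e^{-\eta\ell(a,y)}$ is concave. Then the condition holds with $q=1$ and $B=4(1+1/\eta)$ (Mehta, 2017, Lemmas 1 and 2, building on van Erven et al., 2015).
- With the baseline $\ell^*=0$, the $(1,1)$-Bernstein condition holds for every $P$.

Our monotonicity proofs in the next two sections rest on one identity.

**Lemma 1 (Linear update).** *Let $\mu$ be a distribution over possibly randomized predictors, and let $\beta\in[0,1]$. For an outcome $z$, define*
$$\mu^z(df)=\bigl(1-\beta(\ell_f(z)-\ell_\mu(z))\bigr)\,\mu(df).\tag{1}$$
*Then $\mu^z$ is a probability distribution, and for every $P$,*
$$\mathsf E_{Z\sim P}\,R(\mu^Z)=R(\mu)-\beta\operatorname{Var}_{f\sim\mu}R(f).$$

*Proof.* The factor in (1) is nonnegative and has $\mu$-integral one. Its expectation over $Z$ is $1-\beta(R(f)-R(\mu))$. Multiply by $R(f)$ and integrate. ∎

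The update is not new. It is the Prod algorithm applied to excess losses (Gaillard et al., 2014), and it is the weighted-score update of Freeman et al. (2020). Identities of this type underlie *absolute expediency* in learning automata and economics (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Our task is to obtain optimal rates from the update and to apply it to predictors that are not known in advance.

## 4 A monotone learner for exp-concave losses

We begin with a class that is fixed beforehand. Take $\mathcal X$ to be a single point, so that predictors are actions. Let these form a compact convex set $\mathcal F\subset\mathbb R^d$. By passing to its affine hull, we may assume that $\mathcal F$ has positive volume. The outcome $z$ is arbitrary, so this setting includes bounded linear and logistic regression under arbitrary misspecification.

**Theorem 1.** *Suppose that $f\mapsto\ell_f(z)\in[0,1]$ is continuous and $\eta$-exp-concave on $\mathcal F$ for every $z$. Let $\mu_0$ be uniform on $\mathcal F$, and obtain $\mu_t$ from $\mu_{t-1}$ and $Z_t$ by (1), with $\beta^{-1}=128(1+1/\eta)$. Then the learner $\mathsf M_n=\mu_n$ is conditionally monotone, and for all $P$ and $n\ge0$,*
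$$\mathsf E R(\mu_n)-\min_{f\in\mathcal F}R(f)\le 1024\Bigl(1+\frac1\eta\Bigr)\frac{d}{n+1}.$$

A draw from $\mu_n$ lies in $\mathcal F$, so the learner is proper. For constant $\eta$, the order $d/n$ is optimal even among non-monotone learners (Shamir, 2015). No Lipschitz or smoothness assumption is needed.

A regret bound would give $d\log(n)/n$. The proof in Appendix A avoids the logarithm by comparing partition functions at two temperatures, as in localized PAC-Bayesian analysis (Zhang, 2006; Catoni, 2007). The new complication is that $\mu_n$ is not a Gibbs distribution, since each factor in (1) depends on the preceding iterate. We control this feedback by induction on $n$.

Randomization is necessary here. Consider $\mathcal F=[-1,1]$, outcomes $z\in\{-2,2\}$, and the loss $(f-z)^2/9$. Any deterministic initial output is the unique risk minimizer for some $P$ of full support. A monotone learner starting from it could therefore never change its output on any sample.

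## 5 Splitting and betting for general losses

Now let $\mathsf A$ be an arbitrary learner. Update (1) can only reweight predictors that already have mass, and in general no prior covers all possible outputs of $\mathsf A$. Simply giving mass to a new candidate would break monotonicity whenever that candidate is bad.

We assume only that a *single prediction* can be discretized. Let $N(\varepsilon)$ be the least size of a set $\mathcal A'\subset\mathcal A$ that admits a rounding map $\rho:\mathcal A\to\mathcal A'$ with
$$\ell(\rho(a),y)\le\ell(a,y)+\varepsilon\qquad\text{for all }a,y.$$
We call such a set an $\varepsilon$-cover. The following bounds are immediate.

- With $k$ actions, $N(\varepsilon)\le k$.
- With $k$ labels and any action set, $N(\varepsilon)\le\lceil1/\varepsilon\rceil^k$.
- For a Lipschitz loss on a bounded subset of $\mathbb R^k$, $\log N(\varepsilon)=O(k\log(1/\varepsilon))$.

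In particular, for the absolute, quantile, hinge, Huber and squared losses on a bounded interval, $\log N(1/n)=O(\log n)$, however complex the model used by $\mathsf A$.

**Admitting a candidate without changing the risk.** For $j\ge1$, list a $2^{-j}$-cover as $a_{j,0},\dots,a_{j,k_j-1}$, where $k_j=\max\{2,N(2^{-j})\}$ and an action is repeated if necessary. Let $u_j$ be the uniform mixture of the corresponding constant predictors.

Suppose that $h$ takes values in this cover. Its $i$th *shift* $h^{(i)}$ predicts $a_{j,\,r+i \bmod k_j}$ wherever $h$ predicts $a_{j,r}$. A randomized $h$ is shifted by shifting each of its draws. At every $x$, the shifts run through the cover exactly once, and so
$$\frac1{k_j}\sum_{i=0}^{k_j-1}\ell_{h^{(i)}}(z)=\ell_{u_j}(z)\qquad\text{for every }z.\tag{2}$$

Thus mass placed on $u_j$ before any data are seen can later be divided among the shifts of a data-dependent $h$, with no effect on the loss. One of these shifts is $h$ itself. Cyclic shifts were also used by Bousquet et al. (2022), who run ERM over them. Identity (2) requires no symmetry of the loss.

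> **Algorithm 1: SplitAndBet**
>
> For $n\le2$, output $\sum_{j\ge1}2^{-j}u_j$. Stage $j=1,2,\dots$ processes observations $2^j+1,\dots,2^{j+1}$ in two blocks of size $m=2^{j-1}$.
>
> 1. **Train.** Let $h$ be $\mathsf A(Z_1,\dots,Z_{2^j})$, with its predictions rounded to the $j$th cover.
> 2. **Split.** Set $p=2^{-j}/(k_j(1-2^{-j}))$, and define the randomized predictor $v$ by
> $$(1-2^{-j})\bigl(ph+(1-p)v\bigr)=(1-2^{1-j})\,v_{j-1}+\frac{2^{-j}}{k_j}\sum_{i=0}^{k_j-1}h^{(i)}.$$
> The first term on the right is absent when $j=1$. Put $D=\ell_v-\ell_h$.
> 3. **Tune.** Let $\bar D$ and $\bar S$ be the averages of $D$ and $D+D^2$ over the first block. Set $\beta=\bar D/(18\bar S)$ if $\bar D>0$, and $\beta=0$ otherwise.
> 4. **Bet.** For each $Z_t$ in the second block, update $p\leftarrow p+\beta\,p(1-p)\,D(Z_t)$.
>
> After each observation of the stage, output
> $$(1-2^{-j})\bigl(ph+(1-p)v\bigr)+\sum_{i>j}2^{-i}u_i.$$
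> At the end of the stage, set $v_j=ph+(1-p)v$.

**Analysis.** We first check monotonicity. By (2), steps 1–3 leave the loss function of the output unchanged. Since $\bar S\ge\bar D$, we have $0\le\beta\le1/18$. Step 4 is update (1) on the two atoms $h$ and $v$, and $h$, $v$ and $\beta$ depend only on earlier observations. Writing $\Delta=R(v)-R(h)$, each bet changes the risk of the output, in conditional expectation, by
$$-(1-2^{-j})\,\beta\,p(1-p)\,\Delta^2\le0.$$
Hence the algorithm is conditionally monotone.

We turn to the rate. The step size is a plug-in choice of the kind used in testing by betting (Waudby-Smith and Ramdas, 2024). The next lemma, proved in Appendix A, shows that the candidate takes almost all the weight once its advantage is statistically detectable.

**Lemma 2.** *Fix $h$ and $v$, and let $\Delta=\mathsf E D$ and $V=\mathsf E D^2$. Run steps 3 and 4 on two independent blocks of size $m$, starting from $p\in[e^{-\lambda},1)$. If*
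$$\Delta>0\qquad\text{and}\qquad m\Delta^2\ge432\,(V+\Delta)\,\lambda,\tag{3}$$
*then the final weight satisfies $\mathsf E[1-p]\le9e^{-\lambda}$.*

Condition on $Z_1,\dots,Z_{2^j}$ and take $\lambda=\log(2^jk_j)$. At the end of stage $j$,
$$R(v_j)-R(h)=(1-p)\Delta .$$
If $\Delta\le0$, this is nonpositive. If (3) holds, its expectation is at most $9\cdot2^{-j}$. In the remaining case it is at most $\Delta$, where $\Delta>0$ and $m\Delta^2<432(V+\Delta)\lambda$.

To bound $\Delta$ in that case, assume the $(B,q)$-Bernstein condition. Neither $h$ nor $v$ need be optimal, so we pass to an approximate Bernstein condition between the two, as in Mehta (2017, Section 5). Using $\mathcal E(v)=\mathcal E(h)+\Delta$ and the subadditivity of $x\mapsto x^q$,
$$V\le2\,\mathsf E(\ell_v-\ell^*)^2+2\,\mathsf E(\ell_h-\ell^*)^2\le 2B\Delta^q+4B\,\mathcal E(h)^q .$$
Therefore $m\Delta^2<432\lambda\,(2B\Delta^q+4B\mathcal E(h)^q+\Delta)$. Bounding the sum by three times its largest term gives
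$$\Delta\le\max\left\{\Bigl(\frac{2592B\lambda}{m}\Bigr)^{\frac1{2-q}},\ 72\sqrt{\frac{B\,\mathcal E(h)^q\lambda}{m}},\ \frac{1296\lambda}{m}\right\}.\tag{4}$$

It remains to account for the rounding and the reserve. Given $n\ge4$, choose $j$ with $n/4<2^j\le n/2$. Stage $j$ is complete by time $n$, and we have $m>n/8$ and $\lambda\le\log(nN(1/n))$. The unused reserve has mass $2^{-j}$, so monotonicity gives
$$\mathsf E\,\mathcal E(\mathsf M_n)\le\mathsf E\,\mathcal E(\mathsf M_{2^{j+1}})\le\mathsf E\,\mathcal E(v_j)+2^{-j}.$$
Rounding gives $\mathcal E(h)\le\mathcal E(\mathsf A_{2^j})+2^{-j}$. Its contribution to the middle term of (4) is absorbed using the weighted AM–GM inequality
$$\sqrt{x\,y^q}\le x^{1/(2-q)}+y\qquad(x,y\ge0).\tag{5}$$
Finally, we average over $Z_1,\dots,Z_{2^j}$, using the concavity of $y\mapsto y^{q/2}$. This proves our main result.

**Theorem 2.** *Let $\ell$ take values in $[0,1]$, with $N(\varepsilon)<\infty$ for all $\varepsilon>0$. For every learner $\mathsf A$, the learner $\mathsf M$ produced by SplitAndBet is conditionally monotone.*

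*Moreover, for $n\ge4$, let $n'$ be the power of two in $(n/4,n/2]$, and put $L=\log(nN(1/n))$. Whenever the $(B,q)$-Bernstein condition holds, with $\psi=\mathsf E\,\mathcal E(\mathsf A_{n'})$,*
$$\mathsf E\,\mathcal E(\mathsf M_n)\le\psi+C\left(\sqrt{\frac{B\psi^qL}{n}}+\Bigl(\frac{BL}{n}\Bigr)^{\frac1{2-q}}+\frac Ln\right),\tag{6}$$
*where $C$ is an absolute constant. The algorithm does not depend on $B$, $q$ or the baseline.*

Two consequences hold with no assumption on the noise.

**Corollary 1.** *In the setting of Theorem 2, for every $P$ and with $r=\mathsf E R(\mathsf A_{n'})$,*
$$\mathsf E R(\mathsf M_n)\le r+C\Bigl(\sqrt{rL/n}+2L/n\Bigr).$$
*If also $L=o(n)$ and $\mathsf E R(\mathsf A_n)\to\inf_fR(f)$, then $R(\mathsf M_n)\to\inf_fR(f)$ almost surely.*

*Proof.* The inequality is (6) with $\ell^*=0$ and $B=q=1$. The bounded supermartingale $R(\mathsf M_n)$ converges almost surely. Its limit is at least $\inf_fR(f)$ and has expectation $\inf_fR(f)$. ∎

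**Remarks.** By (5), the right side of (6) is $O(\psi+(BL/n)^{1/(2-q)}+L/n)$. It is $(1+o(1))\psi$ when the last two terms are $o(\psi)$. Monotone learners therefore attain the minimax rates of Tsybakov (2004) for nonparametric classification under the margin assumption. They also attain the rate $n^{-2s/(2s+d)}$ for bounded regression with an $s$-smooth regression function on $[0,1]^d$. Both rates can be much faster than $n^{-1/2}$.

The algorithm calls $\mathsf A$ only $O(\log n)$ times. By (2), $\ell_v$ is a linear combination of the losses of the past candidates and of $u_1,\dots,u_j$. The remaining work is therefore polynomial in $n$ and $N(1/n)$, given the covers and rounding maps.

For asymptotic guarantees, it suffices that $\mathcal A$ be separable in the pseudometric $\sup_y|\ell(a,y)-\ell(a',y)|$. This includes every countable action set. At stage $j$, round to the nearest of the first $j+1$ points of a dense sequence. Train on the first $m_j\le2^j$ observations, where each positive integer occurs infinitely often among the $m_j$. Along the stages with a fixed training size, the expected rounding error vanishes by dominated convergence. The bound (4), taken with $B=1$ and $q=0$, also vanishes. Thus $\lim_n\mathsf E R(\mathsf M_n)\le\inf_{m\ge1}\mathsf E R(\mathsf A_m)$.

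## 6 Squared loss and log loss

For two important losses, a simpler argument removes the logarithm if we ask only for monotonicity in expectation.

- *Squared loss.* Labels lie in $[0,1]$ and predictions are real numbers. Set $\eta=1/2$.
- *Log loss.* A predictor is a conditional density with respect to a $\sigma$-finite measure $\nu$ on $\mathcal Y$. Its risk is the conditional Kullback–Leibler divergence from $P$, with values in $[0,\infty]$. We assume that some $S\subset\mathcal Y$ has $\nu(S)>0$ and $\nu(\mathcal Y\setminus S)>0$. Density ratios need not be bounded. Set $\eta=1$.

Both losses are $\eta$-exp-concave, the first after predictions are clipped to $[0,1]$. We use the progressive mixture rule (Barron, 1987; Catoni, 2004; Audibert, 2008). Given predictors $f,f'$ and $m$ fresh observations, this rule takes the pointwise average of the $m+1$ successive exponential-weights predictors, starting from the uniform prior. Its output $\bar f$ satisfies
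$$\mathsf E R(\bar f)\le\min\{R(f),R(f')\}+\frac{\log2}{\eta(m+1)}.\tag{7}$$
Along a doubling schedule the error terms in (7) are summable. We can therefore add all future errors to the risk in advance, and remove each one when it is incurred. This requires a way to raise the loss by an exact constant.

**Lemma 3.** *Let $c\ge0$. For squared loss let $f$ be any predictor, and for log loss let $f$ be strictly positive. There is a randomized predictor $f^{[c]}$ whose loss at every outcome equals that of $f$ plus $c$.*

*Proof.* For squared loss, predict $f(x)\pm\sqrt c$ with a fair random sign.

For log loss, fix $x$. Let $\theta$ be the log-odds of $S$ under $f(\cdot\mid x)$, and put $\phi(\theta)=\log(1+e^\theta)$. The function $s\mapsto\frac12(\phi(\theta+s)+\phi(\theta-s))-\phi(\theta)$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Choose $s$ at which it equals $c$. With a fair random sign, predict the density
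$$f(y\mid x)\exp\bigl(\pm s\mathbf 1_S(y)-\phi(\theta\pm s)+\phi(\theta)\bigr).$$
It integrates to one, and its average log loss is $-\log f(y\mid x)+c$. ∎

**Theorem 3.** *For squared loss or log loss, every learner $\mathsf A$ can be transformed into a monotone learner $\mathsf M$ such that, for all $P$ and $n\ge2$,*
$$\mathsf E R(\mathsf M_n)\le\mathsf E R(\mathsf A_{n'})+\frac6{\eta n},$$
*where $n'$ is the power of two in $(n/4,n/2]$.*

*Proof.* Replace the output of $\mathsf A$ by its pointwise mean and, for squared loss, clip it to $[0,1]$. Neither operation increases the risk. Let $v_0$ be the constant $1/2$ or a strictly positive density, respectively. For $j\ge1$, let $v_j$ be the progressive mixture of $v_{j-1}$ and $\mathsf A_{2^{j-1}}$ on observations $2^{j-1}+1,\dots,2^j$. For log loss, $v_j$ is strictly positive because it gives positive weight to $v_{j-1}$.

Put $c_j=2^{1-j}(\log2)/\eta$. Since $2c_j=c_{j-1}$, inequality (7) gives
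$$\mathsf E R(v_j)+c_j\le\min\bigl\{\mathsf E R(v_{j-1}),\ \mathsf E R(\mathsf A_{2^{j-1}})\bigr\}+c_{j-1}.$$
Output $v_0^{[c_0]}$ for $n\le1$, and $v_j^{[c_j]}$ for $2^j\le n<2^{j+1}$. The first term of the minimum gives monotonicity. The second gives the risk bound, since $c_{j-1}\le8(\log2)/(\eta n)$. ∎

The bound has leading constant one, so it also transfers excess risk bounds relative to misspecified classes. For example, the estimator of Forster and Warmuth (2002) becomes a monotone learner with excess risk $O(d/n)$ over all linear predictors, with no assumption on the covariates.

## 7 Lower bounds

The quantity $L$ in Theorem 2 is the sum of $\log N(1/n)$ and $\log n$. We now show that both terms are needed. The lower bounds apply to all monotone learners, including those with full knowledge of $\mathsf A$, and they use monotonicity only for $n\ge1$. Throughout this section the baseline is the loss of a risk minimizer. The proofs are in Appendix B.

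**Theorem 4.** *For every $k\ge32$, there are a $[0,1]$-valued loss with $k$ actions, a finite instance space and a learner $\mathsf A$ with the following property. For every monotone $\mathsf M$, every $q\in[0,1]$ and every $n\ge1$, some $P$ satisfying the $(2,q)$-Bernstein condition has $\mathsf E\,\mathcal E(\mathsf A_m)\le3(2/3)^m$ for all $m$, while*
$$\mathsf E\,\mathcal E(\mathsf M_n)\ge\frac18\min\Bigl\{1,\frac{\log(k/2)}{4n}\Bigr\}^{\frac1{2-q}}.$$

For $n\le k\le e^n$, this matches (6) up to constants, for every $q$. Letting $k$ grow shows that no transformation has an overhead that vanishes uniformly over all bounded losses.

The term $\log n$ has a different source. It is the price of adapting to $q$, and it already appears in binary classification.

**Theorem 5.** *Fix $q\in[0,1)$ and $\tau\in(\frac1{2-q},1)$. There is $c>0$ such that the following holds for all sufficiently large $n$, with $n_0=\lfloor n/(8\log n)\rfloor-2$. For the binary 0–1 loss, there are a finite instance space and a learner $\mathsf A$ such that every monotone $\mathsf M$ satisfies at least one of the following.*

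1. *For some $P$ satisfying the $(2,1)$-Bernstein condition, $\mathcal E(\mathsf A_m)=0$ for all $m\le n_0$, but $\mathsf E\,\mathcal E(\mathsf M_{n_0})>n^{-\tau}$.*
2. *For some $P$ satisfying the $(2,q)$-Bernstein condition, $\mathsf E\,\mathcal E(\mathsf A_m)\le1/n$ for all $m\ge n/4$, but $\mathsf E\,\mathcal E(\mathsf M_n)\ge c\,(\log(n)/n)^{1/(2-q)}$.*

A transformation with overhead $n^{-1+o(1)}$ at exponent one avoids the first alternative. It must then pay the logarithm in (6) at every smaller exponent.

## 8 Discussion and Open Problems

Exact monotonicity requires neither the symmetry of the 0–1 loss nor a slow rate. For general losses, it can be obtained at a price that depends on the complexity of a single prediction and not on the complexity of the model. Linear updates also give the stronger guarantee that the risk is a supermartingale.

Several questions remain. Theorem 4 is a worst-case statement over losses, and Theorem 3 shows that some losses do better than their covering numbers suggest. We do not have a characterization of the optimal overhead for each individual loss. Theorem 5 does not cover $q=1$, and we do not know whether the $O(1/n)$ overhead of Theorem 3 is compatible with conditional monotonicity. Finally, the distributions in Theorem 1 are log-concave, but the update uses exact integrals. It would be useful to have a polynomial-time version that remains exactly monotone.

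## A Proofs for the Upper Bounds

**Proof of Theorem 1.** Conditional monotonicity follows from Lemma 1. For the rate, let $f^*$ minimize the risk and put $\mathcal E(f)=R(f)-R(f^*)$. The $(B,1)$-Bernstein condition holds with $B=4(1+1/\eta)$. Write $c=\beta B=1/32$, and let $\mathsf E_{t-1}$ denote expectation given $Z_1,\dots,Z_{t-1}$. Define
$$r_t(f)=\ell_f(Z_t)-\ell_{f^*}(Z_t),\qquad \bar r_t=\int r_t\,d\mu_{t-1},\qquad e_t=\int\mathcal E\,d\mu_t,\qquad x_t(f)=\frac{\beta r_t(f)}{1+\beta\bar r_t}.$$
The factor in (1) equals $(1+\beta\bar r_t)(1-x_t(f))$. Its first part does not depend on $f$, so
$$\mu_n(df)\propto e^{\Lambda(f)}\mu_0(df),\qquad\text{where}\quad\Lambda(f)=\sum_{t=1}^n\log(1-x_t(f)).$$

*Step 1: bounds for a fixed $f$.* We suppress the argument $f$. Since $\beta\le1/4$ and $|r_t|,|\bar r_t|\le1$,
$$|x_t|\le\tfrac13,\qquad |x_t-\beta r_t|\le2\beta^2|r_t\bar r_t|,\qquad x_t^2\le2\beta^2r_t^2.$$
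The Bernstein condition gives $\mathsf E_{t-1}r_t^2\le B\mathcal E$. With Jensen's inequality, it also gives $\mathsf E_{t-1}\bar r_t^{\,2}\le Be_{t-1}$. By Cauchy–Schwarz,
$$|\mathsf E_{t-1}x_t-\beta\mathcal E|\le2c\beta\sqrt{\mathcal E e_{t-1}},\qquad \mathsf E_{t-1}x_t^2\le2c\beta\mathcal E.\tag{8}$$
For $n\ge1$, put $Q=\frac1n\bigl(\sum_{t=0}^{n-1}\sqrt{e_t}\bigr)^2$, which does not depend on $f$. Then
$$2\sum_{t=1}^n\sqrt{\mathcal E e_{t-1}}=2\sqrt{n\mathcal E Q}\le n\mathcal E+Q.\tag{9}$$
By (8) and $1-x\le e^{-x}$, the process
$$\prod_{s\le t}(1-x_s)\exp\bigl(\beta\mathcal E-2c\beta\sqrt{\mathcal E e_{s-1}}\bigr)$$
is a nonnegative supermartingale starting at one. Together with (9), this yields
$$\mathsf E\,e^{\Lambda-c\beta Q}\le e^{-(1-c)\beta n\mathcal E}.\tag{10}$$
In the other direction, $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. Hence (8) and (9) give
$$\mathsf E\Lambda\ge-(1+3c)\beta n\mathcal E-c\beta\,\mathsf E Q.\tag{11}$$

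*Step 2: integration over $f$.* Let $\Phi(s)=\log\int e^{-s\mathcal E}d\mu_0$. Jensen's inequality under $\mu_n$ gives
$$\frac{\beta n}2\,e_n\le\log\int e^{\Lambda+\beta n\mathcal E/2}\,d\mu_0-\log\int e^{\Lambda}\,d\mu_0 .$$
For the first term, factor out $e^{c\beta Q}$, and then use the concavity of the logarithm and (10). This gives
$$\mathsf E\log\int e^{\Lambda+\beta n\mathcal E/2}d\mu_0\le c\beta\,\mathsf EQ+\Phi\bigl((\tfrac12-c)\beta n\bigr).$$
For the second term, the convexity of $\Lambda\mapsto\log\int e^\Lambda d\mu_0$ and (11) give
$$\mathsf E\log\int e^\Lambda d\mu_0\ge-c\beta\,\mathsf EQ+\Phi\bigl((1+3c)\beta n\bigr).$$

Exp-concavity implies that $\mathcal E$ is convex. For $a\ge1$, the map $f\mapsto f^*+(f-f^*)/a$ sends $\mathcal F$ into itself, scales volume by $a^{-d}$, and divides $\mathcal E$ by at least $a$. It follows that $\Phi(s)-\Phi(as)\le d\log a$ for $s\ge0$. In our case $a=(1+3c)/(\frac12-c)=7/3<e$. Combining the last three displays,
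$$n\,\mathsf E e_n\le\frac{2d}\beta+\frac18\,\mathsf EQ.\tag{12}$$

*Step 3: induction.* Let $K=8d/\beta=1024(1+1/\eta)d$. We claim that $\mathsf Ee_n\le K/(n+1)$. This holds for $n\le2$ because $e_n\le1$. Suppose that $n\ge3$ and that the claim holds at all earlier times. By Minkowski's inequality,
$$\mathsf EQ\le\frac1n\Bigl(\sum_{t=0}^{n-1}\sqrt{\mathsf Ee_t}\Bigr)^2\le\frac Kn\Bigl(\sum_{t=1}^nt^{-1/2}\Bigr)^2\le4K.$$
Now (12) gives $\mathsf Ee_n\le3K/(4n)\le K/(n+1)$. ∎

**Proof of Lemma 2.** Put $s=V+\Delta=\mathsf E[D+D^2]$, so that $s\ge\Delta>0$. We use Bernstein's inequality in the following form. If $m$ i.i.d. variables have variance at most $\sigma^2$ and lie within $b$ of their mean, then their average deviates from the mean by $t$ or more with probability at most $2\exp(-mt^2/(2\sigma^2+2bt/3))$.

For $D$, take $\sigma^2=V$, $b=2$ and $t=\Delta/2$. The probability is at most $2\exp(-m\Delta^2/(8s))$. For $D+D^2\in[-\frac14,2]$, take $\sigma^2=4s$, $b=9/4$ and $t=s/2$. The probability is at most $2\exp(-ms/35)\le2\exp(-m\Delta^2/(35s))$. By (3), outside an event of probability at most $8e^{-\lambda}$, the averages on both blocks satisfy
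$$\tfrac12\Delta\le\bar D\le\tfrac32\Delta,\qquad\tfrac12s\le\bar S\le\tfrac32s.$$
Assume that these inequalities hold. Those for the first block give $\Delta/(54s)\le\beta\le\Delta/(6s)$.

Each bet changes $\log\frac p{1-p}$ by
$$\log\bigl(1+\beta(1-p)D\bigr)-\log\bigl(1-\beta pD\bigr)\ge\beta D-\beta^2D^2,$$
where we used $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $-\log(1-x)\ge x$. On the second block, the average of $D^2$ is at most $3s/2$. The total change is therefore at least
$$m\beta\Bigl(\frac\Delta2-\frac{3\beta s}2\Bigr)\ge\frac{m\beta\Delta}4\ge\frac{m\Delta^2}{216s}\ge2\lambda.$$
The log-odds start at no less than $-\lambda$, so they end at no less than $\lambda$, and $1-p\le e^{-\lambda}$. Adding the probability of the exceptional event completes the proof. ∎

## B Proofs for the Lower Bounds (Section 7)

Both proofs hide a candidate predictor in the instances by additive secret sharing. While the candidate is hidden, the learner can give it little weight. Monotonicity keeps this weight small when the candidate is slightly bad. A change of measure then shows that the weight stays bounded away from one when the candidate is slightly good.

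We use two standard facts. Write $\mathrm{kl}$ for the binary relative entropy. First, for $0\le\gamma\le1/4$,
$$\mathrm{kl}\bigl(\tfrac12\pm\gamma,\tfrac12\mp\gamma\bigr)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.\tag{13}$$
Second, let $T\in[0,1]$ be a function of $n$ i.i.d. observations from $P_+$ or $P_-$, and let $0<\alpha\le1/16$. Then
$$\mathsf E_-T\le\alpha\quad\text{and}\quad n\,\mathrm{KL}(P_+\|P_-)\le\tfrac14\log\tfrac1\alpha\qquad\Longrightarrow\qquad\mathsf E_+T\le\tfrac12.\tag{14}$$
Indeed, data processing gives $n\,\mathrm{KL}(P_+\|P_-)\ge\mathrm{kl}(\mathsf E_+T,\mathsf E_-T)\ge(\mathsf E_+T)\log(1/\alpha)-\log2$.

**Proof of Theorem 4.** Take $\mathcal A=\mathbb Z_k$, $\mathcal Y=\{0,\frac12,1\}^{\mathbb Z_k}$, $\ell(a,y)=y_a$ and $\mathcal X=\{1,2,3\}\times\mathbb Z_k$. Define $\varepsilon$, $w$ and $\gamma$ by
$$(4\varepsilon)^{2-q}=\min\Bigl\{1,\frac{\log(k/2)}{4n}\Bigr\},\qquad w=(4\varepsilon)^q\le1,\qquad\gamma=\frac\varepsilon w\le\frac14.$$

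For $s\in\mathbb Z_k^3$, put $a_s=s_1+s_2+s_3$. Under $P_{s,\pm}$, the instance is $X=(I,s_I)$ with $I$ uniform, and the label is independent of $X$. With probability $1-w$, all coordinates of the label equal $1/2$. Otherwise the coordinates are independent bits, all fair except coordinate $a_s$, which has mean $\frac12\mp\gamma$. Thus $a_s$ has risk $\frac12\mp\varepsilon$, and every other action has risk $\frac12$.

Under $P_{s,+}$, a predictor with $\Pr(f(X)\ne a_s)=x$ has excess risk $\varepsilon x$. The second moment of its excess loss is $wx/2\le2(\varepsilon x)^q$, so the $(2,q)$-Bernstein condition holds.

Let $\mathsf A$ predict $a_s$ once it has seen all three shares, and $0$ otherwise. Under $P_{s,+}$, its expected excess risk is at most $3(2/3)^m$.

For a monotone $\mathsf M$, let $T_t$ be the probability, given the first $t$ observations, that $\mathsf M_t$ predicts $a_s$ on a fresh instance $X$. Draw $s$ uniformly. If all bits were fair, the pair $(Z_1,X)$ would be independent of $a_s$, since it contains at most two shares. In that case $T_1$ would have mean $1/k$. Biasing one bit multiplies probabilities by at most $1+2\gamma\le2$. Hence some $s$ has $\mathsf E_{s,-}T_1\le2/k$.

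Under $P_{s,-}$ we have $R(\mathsf M_t)=\frac12+\varepsilon T_t$, so monotonicity gives $\mathsf E_{s,-}T_n\le2/k$. By (13),
$$n\,\mathrm{KL}(P_{s,+}\|P_{s,-})\le16nw\gamma^2=n(4\varepsilon)^{2-q}\le\tfrac14\log(k/2).$$
Applying (14) with $\alpha=2/k$ gives $\mathsf E_{s,+}T_n\le1/2$. The expected excess risk of $\mathsf M_n$ under $P_{s,+}$ is therefore $\varepsilon(1-\mathsf E_{s,+}T_n)\ge\varepsilon/2$. ∎

**Proof of Theorem 5.** Put
$$b=\tau-\frac1{2-q}>0,\qquad\varepsilon=\Bigl(\frac{b\log n}{64n}\Bigr)^{\frac1{2-q}},\qquad J=n_0+2.$$
Choose a rational $w\in[\varepsilon^q/4,\varepsilon^q/2]$ and set $\gamma=\varepsilon/(2w)$. For large $n$ we have $w\le1/2$ and, because $q<1$, also $\gamma\le1/4$. Choose an integer $K\ge2n^3$ such that $wK$ is an integer.

*The distributions.* Identify subsets of $[K]$ with vectors in $\mathbb Z_2^K$. Consider tuples $s=(s_1,\dots,s_J)$ of such vectors whose sum $H$ has $wK$ elements. The instance is $X=(I,s_I,\omega)$, where $I\in[J]$ and $\omega\in[K]$ are independent and uniform. We use three label distributions.

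- Under $P_{s,\pm}$, the label is $0$ if $\omega\notin H$, and is Bernoulli$(\frac12\pm\gamma)$ if $\omega\in H$.
- Under $P_{s,0}$, the label is Bernoulli$(w(\frac12-\gamma))$, independently of $X$.

The zero predictor is optimal under $P_{s,0}$ and $P_{s,-}$. Under $P_{s,0}$ the noise rate is at most $1/4$. Hence $\mathcal E(f)\ge\frac12\Pr(f(X)=1)$, and the $(2,1)$-Bernstein condition holds.

Under $P_{s,+}$ the optimal predictor is $\mathbf 1\{\omega\in H\}$. Suppose that $f$ disagrees with it on mass $x_0$ outside $H$ and on mass $x_1\le w$ inside $H$. Then $\mathcal E(f)=x_0+2\gamma x_1$, so $x_0\le\mathcal E(f)^q$ and
$$x_1\le w^{1-q}\Bigl(\frac{\mathcal E(f)}{2\gamma}\Bigr)^q=\frac w{\varepsilon^q}\,\mathcal E(f)^q\le\mathcal E(f)^q.$$
The second moment of the excess loss is $x_0+x_1$, so the $(2,q)$-Bernstein condition holds.

*The base learner.* Let $\mathsf A$ output zero until its sample contains all $J$ shares, and $\mathbf 1\{\omega\in H\}$ afterwards. For $m\le n_0$, it has zero excess risk under $P_{s,0}$. For $m\ge n/4$, its expected excess risk under $P_{s,+}$ is at most $Je^{-m/J}\le1/n$.

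*Time $n_0$.* Suppose that the first alternative fails. Then under every $P_{s,0}$, the learner $\mathsf M_{n_0}$ predicts $1$ on a fresh instance $X$ with probability at most $2n^{-\tau}$.

Draw $H$ uniformly among sets of size $wK$, and draw $s$ uniformly among tuples with sum $H$. We compare the laws of $(Z_1,\dots,Z_{n_0},X)$ obtained by then sampling from $P_{s,0}$ or from $P_{s,-}$. At most $J-1$ shares appear, so the instances are independent of $H$. The training values of $\omega$ are distinct except with probability at most $n^2/K$. When they are distinct, their memberships in $H$ are draws without replacement, whose law is within total variation $n^2/K$ of independent Bernoulli$(w)$ draws. Independent memberships would produce exactly the labels of $P_{s,0}$. The two laws are therefore within total variation $2n^2/K\le1/n$.

Consequently, for some $s$, the learner $\mathsf M_{n_0}$ predicts $1$ with probability at most $3n^{-\tau}$ under $P_{s,-}$. This probability also bounds its expected excess risk.

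*Time $n$.* Fix this $s$. Let $T$ be the probability, given $Z_1,\dots,Z_n$, that $\mathsf M_n$ predicts $1$ on a fresh instance conditioned on $\omega\in H$. The excess risk of $\mathsf M_n$ is at least $\varepsilon T$ under $P_{s,-}$, and at least $\varepsilon(1-T)$ under $P_{s,+}$. For large $n$, monotonicity under $P_{s,-}$ gives
$$\mathsf E_{s,-}T\le3n^{-\tau}/\varepsilon\le n^{-b}\le\tfrac1{16}.$$
By (13),
$$n\,\mathrm{KL}(P_{s,+}\|P_{s,-})\le16nw\gamma^2=\frac{4n\varepsilon^2}w\le16n\varepsilon^{2-q}=\frac b4\log n.$$
Applying (14) with $\alpha=n^{-b}$ gives $\mathsf E_{s,+}T\le1/2$. Hence $\mathsf E\,\mathcal E(\mathsf M_n)\ge\varepsilon/2$ under $P_{s,+}$, which is the second alternative. ∎
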